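# Few-scenario cuts and mixing for stochastic mixed integer programs with bounded blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many scenarios must be combined to obtain the facets of a multistage stochastic mixed integer program in nonnegative variables. We assume that each scenario has at most $d$ variables and that the matrix entries are integers of absolute value at most $\Delta$. The number of scenarios, the right-hand side and the ranges of the variables are unrestricted. For pure integer programs, both the number of scenarios needed in a cut and the Chvátal rank are bounded by functions of $d$ and $\Delta$ alone. With continuous variables, the number of scenarios needed stays bounded over all right-hand sides unless the system contains a large mixing set, and the sparsity pattern shows which case occurs. For fixed $d$ and $\Delta$ we also give exact extended formulations, of polynomial size in general and of linear size when the state variables are integer. Examples show that the bound on the number of scenarios must grow quickly with both $d$ and $\Delta$.

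## 1 Introduction

We prove a finiteness theorem for the cutting planes of multistage stochastic integer programs with bounded blocks, and we identify the structure that makes it fail for mixed integer programs. Our starting point is the sequential pairing scheme of Guan, Ahmed and Nemhauser [14], a relative of the mixing procedure of Günlük and Pochet [16]. Pairing merges inequalities from different scenarios, and the resulting facets can involve every scenario. It was extended to scenario trees in [15], while the strength of single-scenario cuts is analyzed in [11]. We ask when it is necessary to combine many scenarios.

Throughout, the variables are nonnegative, each scenario has at most $d$ variables, and the matrix is integer with entries of absolute value at most $\Delta$. We call a system *$N$-local* if its convex hull is described by inequalities each of which is valid for some $N$ rows, and hence for some $N$ scenarios. Its *reach* is the largest number of integer variables to which one continuous variable is connected through continuous variables.

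In Section 3 we show that every system is $N$-local for an $N$ that depends only on $d$, $\Delta$ and the reach. In the pure integer case, it follows that the Chvátal rank is bounded independently of the number of scenarios. In Section 4 we prove a converse. If the reach is large compared with $d$ and $\Delta$, then some right-hand side produces a large mixing set, and few scenarios do not suffice. For a fixed model with random right-hand sides, the number of scenarios needed in a cut is therefore unbounded exactly when a continuous variable reaches an integer variable of a later stage.

In Section 5 we construct extended formulations whose size bounds do not depend on the right-hand side. For fixed $d$ and $\Delta$, the size is polynomial in the number of scenarios, and it is linear if the state variables are integer.

The closest earlier results concern test sets. Hemmecke and Schultz [17] and Aschenbrenner and Hemmecke [1] showed that Graver bases of stochastic integer programs are assembled from finitely many building blocks. Explicit bounds appear in [9, 20, 21]. For mixed integer programs with bounded blocks, polynomial algorithms are given in [5] for integer right-hand sides and in [4] for two stages.

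On the polyhedral side, the rank bound of Cook et al. [8] grows with the dimension, and formulations based on treewidth [3] grow with the ranges of the variables. Cslovjecsek et al. [10] and Eisenbrand and Rothvoss [12] convexify integer recourse by fixing the residue class of the first-stage vector, which they keep integer. Qu, Yan and Kuo [23] use cuts on cosets in a multistage method, and refer to coset-wise convexity results of Ligthart. We borrow the use of residue classes and show that the remaining integrality conditions can be dropped too. To our knowledge, the bounds on locality and rank and the linear-size formulation are new.

Section 2 contains the definitions and tools. Applications are given in Section 6, lower bounds in Section 7, and concluding remarks in Section 8.

## 2 Tree systems

Let $\mathcal T$ be a rooted tree. Each node owns at least one variable and some of the rows $a_i$ of a matrix $A\in\mathbb Z^{m\times n}$. A row *contains* the variables on which it has a nonzero coefficient, and these must be owned by its node or by ancestors of its node. A *scenario* is a root-to-leaf path together with its variables and rows. Given $b\in\mathbb R^m$ and $I\subseteq\{1,\dots,n\}$, let

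$$X=\{x\in\mathbb R^n_+ : Ax\ge b,\ x_j\in\mathbb Z \text{ for } j\in I\}.$$

We call this a *$(d,\Delta)$-system* if every scenario has at most $d$ variables and $|a_{ij}|\le\Delta$ for all $i,j$, where $\Delta\ge1$. Replacing each node by a path gives the *variable tree*. It has one variable at each node and at most $d$ nodes on each path from the root, and the variables of any row lie on one such root path.

For a set $R$ of rows, let $X_R$ be obtained by dropping the other rows, while keeping nonnegativity and integrality. If $X_R\neq\emptyset$, then $\operatorname{conv}(X_R)$ is a polyhedron with the same recession cone as the linear relaxation. This is Meyer's theorem [22], whose proof needs only the matrix to be rational.

**Definition 1** *The system is $N$-local if $\operatorname{conv}(X)=\bigcap_{|R|\le N}\operatorname{conv}(X_R)$.*

**Example.** Consider the mixing set

$$s+u_k\ge k/K,\qquad u_k\in\mathbb Z,\qquad k=1,\dots,K, \tag{1}$$

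with $s$ continuous. Since $\sum_{k}\lceil k/K-s\rceil=\lceil K-Ks\rceil$, the inequality

$$s+\frac1K\sum_{k=1}^K u_k\ge1 \tag{2}$$

is valid, even without sign restrictions. It is the sequential pairing inequality [14] for $s\ge0$ and the rows (1).

For $j=1,\dots,K$, let $p^j$ have $s=j/K$, $u_k=0$ for $k\le j$, and $u_k=1$ for $k>j$. These points satisfy (1), and they satisfy (2) with equality. Let $e$ be the unit vector of $s$. Then $p^k-e/K$ violates only row $k$. Hence the point

$$\bar p=\frac1K\sum_{j=1}^K p^j-\frac{e}{K^2} \tag{3}$$

lies in the convex hull obtained by dropping any one row. It violates (2), so the system is not $(K-1)$-local.

We need three tools. The first is a Carathéodory-type count.

**Lemma 1** *Let the columns of a real matrix be distributed over the nodes of a rooted forest, with at most $w$ columns at each node and at most $\ell$ nodes on each root path. If each row is supported on one root path, then every minimal linearly dependent set of rows has at most $(w+1)^\ell$ members.*

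**Proof:** We use induction on $\ell$, the case $\ell=0$ being trivial. A minimal dependent set $C$ is supported on one tree of the forest, and its space of dependencies has dimension one. Delete the columns of the root. The space of dependencies now has dimension at most $w+1$. It has a basis of vectors of minimal support, and it contains a vector with support $C$. Thus $C$ is covered by at most $w+1$ minimal dependent sets for a forest of height $\ell-1$. □

We say that $h$ *conforms* to $g$ if every nonzero component of $(h,Ah)$ has the same sign as the corresponding component of $(g,Ag)$. The next lemma is due in substance to Klein [20] and Cslovjecsek et al. [9].

**Lemma 2** *There is a positive integer $G=G(d,\Delta)$ such that, in any $(d,\Delta)$-system, every $g\in\mathbb R^n$ can be written as $g=h^0+h^1+\dots+h^p$, where each $h^t$ conforms to $g$ and has $\|h^t\|_\infty\le G$, and $h^1,\dots,h^p$ are nonzero integer vectors.*

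**Proof:** See the Appendix. □

We call the vectors $h^t$ *pieces*. If $x,x'\in X_R$ and $g=x'-x$, then $h^0$ is also integer on $I$. Consequently,

$$x+h\in X_R\quad\text{whenever } h \text{ is the sum of some of the pieces of } x'-x. \tag{4}$$

The third tool is a form of the fractionality bound of Brand, Koutecký and Ordyniak [5].

**Lemma 3** *There is a finite set $\Lambda\subset\mathbb Q$, depending only on $d$ and $\Delta$, with the following property. If a unit vector is a linear combination of certain rows of a $(d,\Delta)$-system and certain unit vectors, then it is a combination of at most $2^d$ of them with multipliers in $\Lambda$.*

**Proof:** Take a combination with minimal support. By Lemma 1 for the variable tree, it has at most $2^d$ terms. Its multipliers are determined by an integer submatrix of bounded size with bounded entries. □

Let $q_0=q_0(d,\Delta)$ be a common denominator of $\Lambda$. If $b$ is integer, then the vertices of the linear relaxation lie in $\frac1{q_0}\mathbb Z^n$.

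## 3 The local case

**Definition 2** *Join two continuous variables if some row contains both, and call the connected components of this graph the clusters. A cluster, and each variable in it, reaches an integer variable if some row contains that variable and a member of the cluster. The reach of the system is the largest number of integer variables reached by one cluster, or $0$ if there is no cluster.*

**Theorem 1** *Every $(d,\Delta)$-system of reach at most $\rho$ is $N$-local, where $N$ depends only on $d$, $\Delta$ and $\rho$.*

**Proof:** Assume first that $X\ne\emptyset$, and let $x^0$ minimize a linear function $cx$ over $X$. We show that $c(x-x^0)\ge0$ is a sum of inequalities

$$\sum_j\theta_jc_j(x_j-x^0_j)\ge0,\qquad\theta\ge0, \tag{5}$$

each valid for some $X_R$ with

$$|R|\le N_0=\big((2G+1)^{d(\rho+1)}+1\big)^{2d}. \tag{6}$$

Write $z$ for the vector of integer variables. Let $B$ be the set of all $x$ for which $z$ is integer, $z\ge0$ and $\|z-z^0\|_\infty\le G$. The continuous variables are unrestricted in $B$.

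*A second tree:* Variables in a common row are comparable in the variable tree. Hence every cluster $Q$ has a member $t(Q)$ that is an ancestor of all the others, and every integer variable reached by $Q$ is comparable with $t(Q)$.

Keep the nodes of the variable tree as a skeleton. Move each integer variable to the highest node among its own node and those ancestors $t(Q)$ for which $Q$ reaches it. Then remove each cluster $Q$ from the skeleton and attach it, with its old ancestor relation, as a new branch below the node $t(Q)$.

In the resulting tree $\mathcal T'$, a root path has at most $2d$ nodes and at most $d(\rho+1)$ integer variables. The integer variables reached by $Q$ lie on the path to the node $t(Q)$. The variables of a row without continuous variables still lie on one root path.

Call a function on $B$ a *path function* if it is affine in the continuous variables and depends only on the variables of one root path of $\mathcal T'$.

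*An identity:* Form one group from each cluster and the rows that meet it, and one group from each remaining row. For fixed $z$, minimizing $cx$ separates into one linear program for each group. That program depends only on the integer variables in the rows of the group.

Each program has an optimal solution when $z=z^0$. Its dual is therefore feasible for every $z$. For every value in $B$ of the group's integer variables, choose an optimal dual solution if the program is feasible. Otherwise the dual is unbounded, and we choose a dual solution of very large value.

Let $\pi_i(z)\ge0$ be the chosen row multipliers and $\bar c_j(z)\ge0$ the reduced costs. On $B$ we have

$$\sum_jc_j(x_j-x_j^0)=\sum_i\pi_i(z)(a_ix-b_i)+\sum_{j\notin I}\bar c_j(z)x_j+F(z), \tag{7}$$

where $F(z)$ is the cost of $z$, plus the dual values of all groups, minus $cx^0$. If all programs are feasible at $z$, then $F(z)\ge0$ by the optimality of $x^0$. There are finitely many other $z$, and for them $F(z)\ge0$ if the dual values were chosen large enough.

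The function $F$ is a sum of path functions of $z$. Treat the skeleton nodes from the leaves upward. At each node, add up the remaining summands that involve its variables and replace this sum by its minimum over those variables. The difference is a nonnegative path function. At the end, the constant $\min F\ge0$ remains. We may therefore replace $F$ in (7) by a sum of nonnegative path functions. Every other term of (7) is already a path function.

*Splitting the identity:* Consider the monomials in which each integer variable has an exponent smaller than its number of values in $B$, and the continuous variables have total degree at most one. They are linearly independent on $B$. A path function is a combination of those monomials whose variables lie on its path.

Assign each monomial supported on a root path to the deepest node holding one of its variables, and assign the constant monomial to the root. Each node receives at most $(2G+1)^{d(\rho+1)}$ monomials. By Lemma 1, a minimal dependent set of path functions has at most $N_0$ members.

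Move all terms of (7) to the right and call them $\phi_l$. The all-ones vector belongs to the cone $\{\theta\ge0:\sum_l\theta_l\phi_l=0\}$. It is thus a sum of vectors on extreme rays, whose supports are minimal dependent sets.

Each such vector expresses the left-hand side of an inequality (5) as a nonnegative combination of at most $N_0$ terms from the right-hand side of (7). Let $R$ consist of the rows $i$ whose terms are used. Then (5) is valid on $X_R\cap B$. These inequalities add up to $c(x-x^0)\ge0$.

*Leaving the box:* Let $x\in X_R$. For every piece $h$ of $x-x^0$, we have $x^0+h\in X_R\cap B$ by (4), so $\sum_j\theta_jc_jh_j\ge0$. Summing over the pieces shows that $x$ satisfies (5). This proves the theorem when $X\neq\emptyset$.

*The empty case:* If $X=\emptyset$, add an integer variable $\tau\ge0$ at the root, with coefficient one in every row. The new system is feasible and has parameters at most $d+1$, $\Delta$ and $\rho+1$. The minimum $\tau^0$ of $\tau$ is positive. Applying (5) to the objective $\tau$ shows that $\tau\ge\tau^0$ is valid for a set $R$ of boundedly many rows. Then $X_R=\emptyset$. □

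**Corollary 1.1** *For pure integer $(d,\Delta)$-systems with rational $b$, the Chvátal rank is bounded by a function of $d$ and $\Delta$. Moreover, $\operatorname{conv}(X)$ has a description with integer coefficients in which the absolute values of the coefficients, and the number of nonzero ones in each inequality, are bounded by such a function.*

**Proof:** For a fixed integer matrix, the Chvátal rank is bounded over all right-hand sides, and one finite set of integer left-hand sides describes all the integer hulls; see [8] and [24, Theorems 17.4 and 23.4]. Any $N$ rows contain at most $Nd$ variables, so only finitely many matrices arise from the sets $R$ in Theorem 1. Every Chvátal–Gomory derivation from such a subsystem is also a derivation from the whole system. □

The assumption on the reach can be traded for one on the precision of $b$.

**Corollary 1.2** *For every positive integer $q$ there is an $N=N(d,\Delta,q)$ such that every $(d,\Delta)$-system with $qb$ integer is $N$-local. For arbitrary $b$, the set $\bigcap_{|R|\le N}\operatorname{conv}(X_R)$ is contained in the convex hull obtained after lowering every $b_i$ by $1/q$.*

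**Proof:** A vertex of $\operatorname{conv}(X_R)$ is determined by its integer coordinates and its tight constraints. If $qb$ is integer, Lemma 3 places it in $\frac1{qq_0}\mathbb Z^n$. Restricting the continuous variables to this grid therefore changes none of the hulls. After scaling, we obtain a pure integer $(d,qq_0\Delta)$-system, and Theorem 1 applies. For the second statement, round $b$ down to multiples of $1/q$. □

## 4 The mixing case

We now show that a system with large reach always contains the example of Section 2.

**Theorem 2** *For all $d$, $\Delta$ and $K\ge2$ there is a number $\rho_0$ with the following property. If a $(d,\Delta)$-system has reach greater than $\rho_0$, then for some rational right-hand side,*

*(a) $K$ of its rows reduce to the mixing rows (1) on a face of the linear relaxation, and*

*(b) some point outside $\operatorname{conv}(X)$ lies in $\operatorname{conv}(X_R)$ for every $R$ that omits one of these $K$ rows.*

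*In particular, the system is then not $(K-1)$-local, and cuts from fewer than $K/d$ scenarios at a time do not describe $\operatorname{conv}(X)$.*

**Proof:** Let the continuous variable $y_0$ reach more than $\rho_0$ integer variables. For each of them, choose a shortest chain

$$y_0,\ r_0,\ y_1,\ r_1,\ \dots,\ y_l,\ r_l,$$

where the $y_t$ are continuous variables, row $r_t$ contains $y_t$ and $y_{t+1}$ for $t<l$, and row $r_l$ contains $y_l$ and the integer variable. Since the chain is shortest, no row in it contains any other of the variables $y_0,\dots,y_l$.

The $y_t$ are distinct, and consecutive ones are comparable in the variable tree. Removing the highest one leaves at most two such sequences in trees of smaller height. By induction, $l<2^d$.

Thus the rows of each chain contain boundedly many variables. Since the target variables are distinct, boundedly many chains have the same set of variables. The sunflower lemma [13] states that any sufficiently large family of sets of bounded size has a large subfamily whose pairwise intersections all coincide. Apply it to these sets, and then apply the pigeonhole principle to the coefficients and to the positions of the variables.

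For large $\rho_0$, this gives $K$ chains in which every variable is either *shared* by all of them or *private* to one. The chains are identical up to renaming their private variables. The variable $y_0$ is shared, and the target variables are private.

Cut off the part of each chain before its last shared $y_t$. Then cut off the part after the first remaining row that contains a private integer variable. After renumbering, $y_0$ is shared, $y_1,\dots,y_l$ are private, and only the last row contains private integer variables.

Let $x^*$ have a large integer value $L$ on all integer variables and on the variables $y_0,\dots,y_l$ of the $K$ chains, and value $0$ elsewhere. Put $b_i=a_ix^*$ for every row of a chain except its last. Let $E$ be the affine space on which these rows are tight and the continuous variables with $x^*_j=0$ vanish.

On $E$, the variable $y_0$ and the integer variables are free coordinates, and the tight rows determine $y_1,\dots,y_l$ successively. Each $y_t$ is an affine function of $y_0$ and the shared integer variables. This function has a nonzero coefficient on $y_0$ and is the same for all chains.

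Let $\gamma$ be the greatest common divisor of the coefficients of the private integer variables in a last row. For the last row $i$ of chain $k$, we obtain

$$a_i(x-x^*)=\gamma(s+u_k)\qquad\text{on }E.$$

Here $\gamma u_k$ is the contribution of the private integer variables. The affine function $s$ is independent of $k$ and has a nonzero coefficient on $y_0$. Put $b_i=a_ix^*+\gamma k/K$. This gives (a).

By Bézout's identity, the map $x\mapsto(s,u)$ on $E$ has an affine right inverse that sends $0$ to $x^*$ and sends points with integer $u$ to points that are integer on $I$. Its linear part does not depend on $L$. Use it to lift the points $p^k$ and $p^k-e/K$ of the Example. Choose $L$ so large that all lifts are nonnegative, and choose the remaining $b_i$ so small that the remaining rows hold at all lifts.

By (3), the lift of $\bar p$ lies in $\operatorname{conv}(X_R)$ whenever $R$ omits a last row. It also lies in $E$ and violates (2). The equations of $E$ come from valid inequalities, so $\operatorname{conv}(X)\cap E=\operatorname{conv}(X\cap E)$, and (2) holds on this set. This proves (b).

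Finally, each last row has a private variable, so one scenario contains at most $d$ last rows. □

A *model* is a system whose tree is a path, with one node for each stage. An *instance* of the model is obtained by choosing a tree with the same number of stages, giving each node a copy of the variables and rows of its stage, and choosing an arbitrary right-hand side.

**Corollary 2.1** *For a fixed model, there is an $N$ such that all instances are $N$-local if and only if no continuous variable of the model reaches an integer variable of a later stage.*

**Proof:** Suppose that the condition holds. Consider a cluster in an instance, and let $v$ be the highest node owning one of its members. Every integer variable it reaches is owned by a node comparable with $v$. Chains in the instance project to chains in the model, so this node is not of a later stage than $v$. Hence the reach is at most $d$, and Theorem 1 applies.

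Conversely, suppose that a continuous variable of stage $t$ reaches an integer variable of a later stage. At a node of stage $t$, its copy reaches a different integer variable in the subtree of each child. The reach is then unbounded over the instances, and Theorem 2 applies. □

## 5 Extended formulations

The *size* of an extended formulation is its number of inequalities. Let $S$ be the number of scenarios. After deleting redundant rows with repeated left-hand sides, we have $m,n=O(S)$ for fixed $d$ and $\Delta$.

Our first formulation allows arbitrary reach. As in [7], it rests on a short list of the values that can occur at vertices.

**Theorem 3** *For fixed $d$ and $\Delta$, the convex hull of every $(d,\Delta)$-system has an extended formulation of size $O(S^{\,d2^{d+1}+1})$, uniformly in $b$. For rational $b$, it can be constructed in polynomial time.*

**Proof:** Let $x^*$ be a vertex of $\operatorname{conv}(X)$, and let $cx$ be uniquely minimized there. The linear relaxation has the same recession cone, so it has an optimal vertex $\bar x$.

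If $\bar x-x^*$ had a nonzero integer piece $h$, then $x^*+h\in X$ would give $ch>0$. The feasibility of $\bar x-h$ for the relaxation would give $ch\le0$. Thus $\|\bar x-x^*\|_\infty\le G$ by Lemma 2.

Let $\Sigma$ be the set of sums of at most $2^d$ terms $\mu b_i$ with $\mu\in\Lambda$. By Lemma 3, every $\bar x_j$ lies in $\Sigma$, and every $x^*_j$ lies in $\Sigma+\frac1{q_0}\mathbb Z$. Hence all coordinates of $x^*$ belong to

$$\mathcal L=\Big(\Sigma+\tfrac1{q_0}\mathbb Z\Big)\cap\big(\Sigma+[-G,G]\big),$$

and $|\mathcal L|\le(2q_0G+1)|\Sigma|^2=O(S^{2^{d+1}})$.

For each node, introduce a probability distribution on those assignments of values from $\mathcal L$ to its root path that satisfy all constraints of the path. Require the marginal of each child's distribution to equal its parent's distribution. Sampling from the root downward shows that the vectors of means form $\operatorname{conv}(X\cap\mathcal L^n)$. Adding the cone $\{x\ge0:Ax\ge0\}$ gives $\operatorname{conv}(X)$. There are $O(S)$ nodes, each with at most $|\mathcal L|^d$ assignments. □

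Intersecting the hulls of separate scenarios usually gives only a relaxation. The next lemma shows that, within a suitable residue class, the intersection lies inside the true hull.

**Lemma 4** *There is a positive integer $D=D(d,\Delta)$ with the following property. Let $X^1,\dots,X^p$ be the feasible sets of $(d,\Delta)$-systems that share a vector $z$ of at most $d$ integer variables and no other variable. Let $X$ be the set of vectors satisfying all of these systems. Then, for every positive integer $M$ and every integer vector $r$,*

$$\bigcap_{i=1}^p\operatorname{conv}\{x\in X^i: z\equiv r \ (\mathrm{mod}\ DM)\}\ \subseteq\ \operatorname{conv}\{x\in X: z\equiv r\ (\mathrm{mod}\ M)\},$$

*where each set on the left constrains only the variables of its own system.*

**Proof:** See the Appendix. □

A system has *integer states* if every continuous variable is contained only in rows of the node that owns it. Such a system has reach at most $d$.

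**Theorem 4** *For fixed $d$ and $\Delta$, the convex hull of every $(d,\Delta)$-system with integer states has an extended formulation of size $O(S)$, uniformly in $b$. The same holds without integer states if $qb$ is integer for a fixed positive integer $q$.*

**Proof:** The second statement reduces to the first as in Corollary 1.2. For the first, move the continuous variables and the rows of each non-leaf node to a new leaf attached to that node. Non-leaf nodes now own only integer variables, possibly none. With the root at depth $0$, all depths are at most $d$.

Let $X^v$ be defined by the variables and rows of $v$, its ancestors and its descendants. If $v$ has depth $t$, let $H(v,r)$ be the convex hull of the points of $X^v$ in which the variables of the proper ancestors of $v$ are congruent to $r$ modulo $D^t$. For the root, this is $\operatorname{conv}(X)$.

For a non-leaf node $v$,

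$$H(v,r)=\operatorname{conv}\bigcup_{r'}\ \bigcap_{u\text{ child of }v}H(u,r'). \tag{8}$$

Here $r'$ ranges over the residue vectors modulo $D^{t+1}$, for the variables on the path to $v$, that agree with $r$ modulo $D^t$. Every point generating the left-hand side belongs to one of the intersections. The reverse inclusion is Lemma 4 with $M=D^t$.

For a leaf, write the ancestor variables as $r+D^tz'$ with $0\le r<D^t$. This gives a $(d,D^d\Delta)$-system with one scenario, so $H(v,r)$ has a formulation of bounded size by Theorem 3.

Sizes add under intersection. By Balas' theorem [2], the closed convex hull of nonempty polyhedra with formulations of sizes $\sigma_1,\dots,\sigma_k$ has one of size $\sum_i(\sigma_i+1)$. The set (8) is closed, and the union has at most $D^{d^2}$ members. Thus the largest size $\sigma(v)$ needed at $v$ satisfies

$$\sigma(v)\le D^{d^2}\Big(1+\sum_{u\text{ child of }v}\sigma(u)\Big).$$

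The tree has $O(S)$ nodes and depth at most $d$, so the size at the root is $O(S)$. □

## 6 Applications

**Dual decomposition:** Consider a two-stage $(d,\Delta)$-system whose first-stage variables are all integer. The Lagrangian bound of Carøe and Schultz [6] is the minimum of the objective over the intersection of the scenario hulls.

Compute this bound separately for each residue class of the first-stage vector modulo $D$. By Lemma 4 with $M=1$, every such bound is at least the optimal value. The class of an optimal solution gives at most that value. Hence the least of these bounds is exact. There are at most $D^d$ of them, whatever the number of scenarios or the range of the first-stage variables.

**Stochastic lot-sizing:** Fix the number of items and a horizon of at least two periods, and measure each item in units of its batch size. For item $i$ at a node $v$ with parent $p(v)$, the constraints are

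$$s^i_{p(v)}+y^i_v=\xi^i_v+s^i_v,\qquad y^i_v\le x^i_v,\qquad s^i_v,y^i_v\ge0,\qquad x^i_v\in\mathbb Z_+.$$

Here $s$ is inventory, $y$ is production, $x$ counts batches and $\xi$ is demand. We allow any further rows with bounded integer coefficients within a scenario, such as joint capacities or bills of material.

Inventory reaches the batch variable of the next period. By Corollary 2.1, no fixed number of scenarios per cut suffices over all right-hand sides. Theorem 3 nevertheless gives an exact formulation of polynomial size. If all right-hand sides are multiples of a fixed fraction of a batch, then Corollary 1.2 and Theorem 4 give a bounded number of scenarios per cut and a formulation of linear size.

## 7 Lower bounds

The constant in Theorem 1 is large. In the pure integer case, its proof uses Lemma 2 only for integer $g$, so $G$ can be any bound on the Graver basis of $A$ with slack variables added. The bound of Klein and Reuter [21] gives $\log G\le(2\Delta)^{2^{O(d\log d)}}$. By (6), the same estimate holds for $\log N$.

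We show that exponential growth in $\Delta$ and triply exponential growth in $d$ are unavoidable. The construction uses prime moduli as in [20] and doubling chains as in [18].

**Theorem 5** *There are two-stage pure integer $(4,\Delta)$-systems that are $N$-local only if $N\ge e^{(1/2-o(1))\Delta}$. There are pure integer $(d,2)$-systems that are $N$-local only if $N\ge2^{2^{2^{d-O(1)}}}$. Both bounds also hold when scenarios are counted instead of rows.*

**Proof:** Let $P=e^{(1+o(1))\Delta}$ be the product of the primes $p\le\Delta$, and let $Y=\lceil\sqrt P\rceil-1$. The root owns variables $y\le Y$ and $w\le Y^2$.

For each prime $p\le\Delta$ and each pair $\alpha,\beta\in\{0,\dots,p-1\}$ with $\beta\not\equiv\alpha^2\pmod p$, create a scenario with variables $u,u'$. Its rows require

$$y+p-\alpha-pu\qquad\text{and}\qquad w+p-\beta-pu'$$

to lie in $[0,p-1]$ and to have sum at least one. This excludes exactly the class $(y,w)\equiv(\alpha,\beta)\pmod p$. Together, these scenarios force $w\equiv y^2\pmod P$, and so $w=y^2$.

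For $k=1,\dots,Y-1$, add a scenario with a variable $x_k$ and the row $x_k\ge y-k$. Then

$$y+2\sum_{k=1}^{Y-1}x_k\ge w \tag{9}$$

is valid. For each $t=0,\dots,Y$, it is tight at the feasible point with $y=t$ and $x_k=\max(t-k,0)$.

If the system is $N$-local, then (9) is a sum of inequalities valid for sets $X_R$ with $|R|\le N$. All of them are tight at these points. Choose one whose coefficients $\theta_k$ on the $x_k$ are not all zero. If $\theta_k\neq0$, then the row of $x_k$ belongs to $R$, since otherwise $x_k$ could be both raised and lowered at $t=Y$.

At the tight points, every variable other than the $x_k$ is a polynomial in $t$ of degree at most two plus a function with a prime period $p\le\Delta$. Taking second differences in $t$ shows that $(\theta_k)$ is a sum of sequences with these periods. It therefore satisfies the linear recurrence with characteristic polynomial $\prod_{p\le\Delta}(\lambda^p-1)$.

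This polynomial has degree at most $\Delta^2$ and a nonzero constant term. Since $\theta\neq0$, the sequence cannot have $\Delta^2$ consecutive zeros. Thus $R$ contains at least $\lfloor(Y-1)/\Delta^2\rfloor$ rows from different scenarios, which proves the first bound.

For the second, compute $pu$ from the binary digits $\epsilon_i$ of $p$ by equations $u_{i+1}=2u_i+\epsilon_iu$, and likewise for $pu'$. Keep $u$, $u'$ and the two products in one node. Below it, arrange each chain of intermediate variables as a balanced binary search tree, in which consecutive variables are comparable. All entries are now at most $2$ in absolute value, and $d\le\log_2\log_2\Delta+O(1)$. The new variables are multiples of $u$ or $u'$, so the argument is unchanged. □

The exponent in Theorem 3 must also grow.

**Theorem 6** *For each fixed $k\ge2$ and infinitely many $S$, there is a two-stage $(k+1,1)$-system with $k$ continuous first-stage variables and $S$ scenarios whose convex hull has no extended formulation of size less than $S^{k/4}$.*

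**Proof:** Let $y\in[0,1]^k$, and let $\Gamma$ be the set of multiples of $2^{-\ell}$ in $[0,1)$. For all $i<j$ and $\alpha,\beta\in\Gamma$, create a scenario with a binary variable $x_{ij\alpha\beta}$ and the rows

$$|y_i-\alpha|\le1-x_{ij\alpha\beta},\qquad|y_j-\beta|\le1-x_{ij\alpha\beta}.$$

Then $S=\binom k2 4^\ell$. The inequalities $\sum_{\alpha,\beta}x_{ij\alpha\beta}\le1$ are valid, and the face on which all are tight has one vertex for each $y\in\Gamma^k$.

At these vertices, the $k\ell$ binary digits of $y$ and their pairwise products are linear functions of $x$. Hence the face projects onto the correlation polytope on $k\ell$ bits. Every extended formulation of that polytope has size $\Omega(1.5^{k\ell})$ [19]. As $1.5>4^{1/4}$, this exceeds $S^{k/4}$ for large $\ell$. □

## 8 Conclusions

For stochastic programs with bounded scenario size and bounded coefficients, mixing sets are the only obstruction to describing the convex hull by cuts on boundedly many scenarios. Cuts that combine arbitrarily many scenarios, as sequential pairing does, are needed for a fixed model exactly when a continuous decision reaches a later integer decision. With integer states they are not needed, and the hull has an extended formulation of linear size.

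The results are structural, and Theorem 5 shows that the worst-case constants are too large for direct computation. It would be useful to find the true constants for particular models. We also do not know whether bounded reach alone is enough for a formulation of linear size.

## Appendix

**Lemma 2** *There is a positive integer $G=G(d,\Delta)$ such that, in any $(d,\Delta)$-system, every $g\in\mathbb R^n$ can be written as $g=h^0+h^1+\dots+h^p$, where each $h^t$ conforms to $g$ and has $\|h^t\|_\infty\le G$, and $h^1,\dots,h^p$ are nonzero integer vectors.*

**Proof:** We follow the cone intersection argument of [9, 20]. For a node $v$ of the variable tree, consider the subsystem formed by $v$, its ancestors, its descendants and the rows supported on them. We prove the claim for these subsystems by induction on the height of the subtree at $v$.

*Leaves:* There are at most $d$ variables. The vectors conforming to $g$ form a pointed cone generated by integer vectors with entries at most $d!\,\Delta^d$ in absolute value. Write $g$ as a nonnegative combination of at most $d$ generators. The integer parts of the multipliers give $h^1,\dots,h^p$, and the fractional parts give $h^0$.

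*Inductive step:* It suffices to show that, if $\|g\|_\infty$ exceeds a suitable constant, there is a nonzero integer vector $h$ of bounded norm such that $h$ and $g-h$ conform to $g$. We can then repeat with $g-h$, since the $\ell_1$-norm drops by at least one.

For each child $u$ of $v$, decompose the restriction of $g$ to the subsystem of $u$ into pieces of norm at most $G'$. Call the restriction of a vector to the path from the root to $v$ its *head*, and let $f$ be the head of $g$.

If a nonzero integer piece has head zero, extend it by zeros to obtain $h$. Otherwise each child has at most $\|f\|_1$ such pieces. Then $\|g\|_\infty\le G'(\|f\|_1+1)$, so we may assume that $f$ is large.

Let $W$ be the set of nonzero integer heads of norm at most $G'$. Consider the nonempty families of subsets of $W$ whose cones have a common nonzero point. For each such family, fix a nonzero integer vector that is a nonnegative integer combination of every member, and fix these combinations. There are finitely many families, so one integer $\mu\ge1$ bounds all the multipliers.

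Let $W_u$ consist of the heads that occur at least $\mu$ times among the integer pieces for child $u$. Then $f$ is within $\ell_\infty$-distance $(\mu|W|+1)G'$ of $\operatorname{cone}(W_u)$ for every $u$. If these cones meet only in the origin, the points with this property form a bounded polyhedron. Only finitely many families are possible, so for large $f$ the cones have a common nonzero point.

Take the vector fixed for the family $\{W_u\}$. For each child, select at most $\mu|W|$ integer pieces whose heads add up to it. The resulting sums have the same head, so they combine into one nonzero integer vector $h$ with $\|h\|_\infty\le\mu|W|G'$. Each row lies in the subsystem of some child. Hence $h$ and $g-h$ conform to $g$. □

**Lemma 4** *There is a positive integer $D=D(d,\Delta)$ such that, for $(d,\Delta)$-systems $X^1,\dots,X^p$ sharing only a vector $z$ of at most $d$ integer variables, with joint feasible set $X$, and for every positive integer $M$ and every integer vector $r$,*

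$$\bigcap_{i=1}^p\operatorname{conv}\{x\in X^i: z\equiv r \ (\mathrm{mod}\ DM)\}\ \subseteq\ \operatorname{conv}\{x\in X: z\equiv r\ (\mathrm{mod}\ M)\}.$$

**Proof:** Let $k$ be the dimension of $z$. If $k=0$, then $X$ is a product and the claim is immediate. A valid $D$ may be replaced by any multiple, so it suffices to treat each $k\in\{1,\dots,d\}$ separately. We now call the $z$-part of a vector its *head*. Let $X^i(z)$ be the convex hull of the points of $X^i$ with head $z$.

*Constants:* Let $W$ be the matrix whose columns are the integer vectors in $[-G,G]^k$, and let $\omega$ be their number. Let $\delta$ be a positive common multiple of the nonzero subdeterminants of $W$. Put $\kappa=\omega G$ and $U=\{0,\dots,2\kappa\}^k$. Consider the polytope

$$\Pi=\Big\{(\zeta,\lambda^1,\dots,\lambda^p)\ge0:\ \sum_{a\in U}\lambda^i_a=1,\ \ \sum_{a\in U}\lambda^i_aa=\zeta,\ \ i=1,\dots,p\Big\}.$$

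This is a two-stage linear system with integer right-hand side, $k+|U|$ variables per scenario and entries at most $2\kappa$ in absolute value. By Lemma 3, its vertices have a common denominator $q$ that does not depend on $p$. Set $D=q!\,\omega\delta$.

*Averaging two points:* We claim that if $j\ge2$ and $z\equiv z'\pmod{j\omega\delta}$, then

$$\frac{j-1}{j}X^i(z)+\frac1jX^i(z')\subseteq X^i\Big(z+\frac{z'-z}{j}\Big). \tag{10}$$

It suffices to consider points $x,x'\in X^i$ with these heads. Let $\nu\in\mathbb Z^\omega_+$ count the pieces of $x'-x$ by their heads, and put $f=(z'-z)/(j\omega)\in\delta\mathbb Z^k$.

The polyhedron $\{\eta\ge0:W\eta=f\}$ contains $\nu/(j\omega)$ and has dimension less than $\omega$. By Cramer's rule, its vertices are integer. Hence $\nu\ge\sum_t\alpha_t\eta^t$ for at most $\omega$ vertices $\eta^t$, with $\alpha\ge0$ and $\sum_t\alpha_t=j\omega$.

Since $\sum_t\lfloor\alpha_t\rfloor\ge(j-1)\omega$, we can select $(j-1)\omega$ disjoint sets of pieces, each with total head $f$. Combine these $\omega$ at a time into $j-1$ bundles, and let the remaining pieces form a last bundle. Every bundle has total head $(z'-z)/j$. By (4), adding any one bundle to $x$ gives a point of $X^i$. The mean of these $j$ points is $x+(x'-x)/j$, which proves (10).

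*Averaging $q$ points:* Let $z^1,\dots,z^q$ be congruent to $r$ modulo $DM$, with repetitions allowed. For $2\le j\le q$, the mean of the first $j-1$ is congruent to $r$ modulo $DM/(j-1)$. This modulus is a multiple of $j\omega\delta$. Repeated use of (10) gives

$$\frac1q\sum_{j=1}^qX^i(z^j)\subseteq X^i(\hat z),\qquad\text{where }\hat z=\frac1q\sum_{j=1}^qz^j\equiv r\pmod M. \tag{11}$$

*Shrinking:* Let $\bar x$, with head $\bar z$, belong to the left-hand side of the lemma. For each $i$, its restriction $\bar x^i$ is a convex combination of points of $X^i$ with heads congruent to $r$ modulo $DM$. Fix a bounded box containing these points. Among all such combinations within the box, choose one that minimizes the mean of $\|z\|_2^2$. A minimizer exists by compactness.

Suppose that two points $x,x'$ with positive weight have $\|z'-z\|_\infty>\kappa DM$. Then some nonzero head $f$ occurs more than $DM$ times among the pieces of $x'-x$. Let $h$ be the sum of $DM$ of these pieces.

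The points $x+h$ and $x'-h$ lie in $X^i$, in the residue class and in the box, and their sum is $x+x'$. Replacing $x,x'$ by them changes the sum of the squared norms of the heads by

$$-2DM\,f\cdot(z'-z-DMf).$$

This is negative, because $z'-z-DMf$ is a sum of heads from the same orthant as $f$, including another copy of $f$. Moving some weight to the new pair contradicts minimality.

Thus all heads used, for all $i$, are within distance $\kappa DM$ of $\bar z$. If $z^*$ is their componentwise minimum, each has the form $z^*+DMa$ with $a\in U$.

*Gluing:* Merging points with equal heads, write

$$\bar x^i=\sum_{a\in U}\lambda^i_ax^{i,a},\qquad x^{i,a}\in X^i(z^*+DMa)\ \text{ whenever }\lambda^i_a>0.$$

With $\zeta=(\bar z-z^*)/(DM)$, these weights give a point of $\Pi$. Express it as a convex combination of vertices $(\hat\zeta,\hat\lambda)$. Their supports are contained in its support. Correspondingly, $\bar x$ is a convex combination of the vectors $\hat x$ defined by $\hat x^i=\sum_a\hat\lambda^i_ax^{i,a}$.

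For a fixed vertex, all the $\hat x^i$ have the same head $\hat z=z^*+DM\hat\zeta$, and all weights are multiples of $1/q$. By (11), $\hat z\equiv r\pmod M$ and $\hat x^i\in X^i(\hat z)$ for every $i$. Once the head is fixed, the systems have no variable in common, and the product of their convex hulls is the convex hull of their product. Hence $\hat x$ is a convex combination of points of $X$ with head $\hat z$. Therefore $\bar x$ belongs to the right-hand side of the lemma. □
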